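# Regularized least squares: Dimension independent estimates for the distribution of the error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smale and Zhou [Shannon sampling II: Connections to learning theory, Appl. Comput. Harmon. Anal. 19 (2005) 285–302] proved that, for bounded outputs, the sample error of least square regularization in the kernel norm is $O(1/(\sqrt m\,\lambda))$ with high confidence. Under the same hypotheses we determine the distribution of this error. Its tail probabilities agree with those of the norm of an explicit Gaussian function, up to any prescribed probability $\eta$ and a shift of the threshold which, for small $\lambda$, has order $\log^2(2/\eta)/(m\lambda^{3/2})$. This order is optimal in $m$ and $\lambda$. No condition is placed on eigenvalues, eigenfunctions or the smoothness of the regression function. The main tool is a Gaussian approximation for the norm of a sum of bounded independent vectors, with an accuracy independent of the dimension, the covariance and the number of terms.

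*Keywords:* Learning theory; Reproducing kernel Hilbert space; Shannon sampling; Gaussian approximation; Dimension independent estimates

## 1. Introduction

This paper studies the error of the least square regularization scheme $f_{\mathbf z,\lambda}$ in a reproducing kernel Hilbert space $\mathcal H_K$. The main theorem of Smale and Zhou [16] bounds this error for every Mercer kernel and every distribution with bounded outputs. Its order cannot be lowered in general, but for a given distribution the bound may be far from the truth. Our aim is to find the best bound for each distribution, in the same generality.

We first prove a Gaussian approximation theorem for norms of sums in Hilbert spaces (Theorem 1), which applies directly to function reconstruction from noisy samples. We then use it to replace the leading term of the bound in [16] by an exact Gaussian quantile, with inequalities in both directions (Theorem 2). Only a second order term is left, and we show that its order in the sample size and the regularization parameter is optimal (Proposition 3). The error in $L^2$ is treated as well.

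## 2. Algorithm

Let $K$ be a Mercer kernel on a compact metric space $X$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. Let $\rho$ be a probability measure on $X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho$. The norm of $L^2_{\rho_X}$ is $\|\cdot\|_\rho$.

**Assumption.** There holds $|y|\le M$ almost surely, and $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is an independent sample from $\rho$.

For $\lambda>0$, the learning scheme is
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.$$
Let $S_{\bar x}f=(f(x_i))_{i=1}^m$ be the sampling operator and $L_Kf=\int f(x)K_x\,d\rho_X$ the integral operator. On $\mathcal H_K$ put
$$A=\tfrac1mS_{\bar x}^TS_{\bar x}+\lambda I,\qquad B=L_K+\lambda I .$$
Then $f_{\mathbf z,\lambda}=\frac1mA^{-1}\sum_iy_iK_{x_i}$, while $f_\lambda=B^{-1}L_Kf_\rho$ minimizes $\int(y-f(x))^2d\rho+\lambda\|f\|_K^2$. Comparison with $f=0$ gives
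$$\int(y-f_\lambda(x))^2d\rho\le M^2,\qquad \|f_\lambda\|_K\le \frac M{\sqrt\lambda},\qquad \|f_{\mathbf z,\lambda}\|_K\le \frac M{\sqrt\lambda}.\tag{2.1}$$

Theorem 6 of [16] states that, with confidence $1-\delta$,
$$\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le\frac{\kappa M\log(4/\delta)}{\sqrt m\,\lambda}\Big(36+\frac{4\kappa}{3\sqrt{m\lambda}}\Big).\tag{2.2}$$
(The first denominator is $\sqrt m\cdot\lambda$, as in the proof and the rates given there.)

To describe the true size of the error, define
$$\Phi(x,y)=B^{-1}\big((y-f_\lambda(x))K_x-\lambda f_\lambda\big).$$
It has mean zero, because $L_K(f_\rho-f_\lambda)=\lambda f_\lambda$. By (2.1), its covariance operator $\Sigma_\lambda$ on $\mathcal H_K$ satisfies
$$\operatorname{tr}\Sigma_\lambda\le\kappa^2M^2/\lambda^2.\tag{2.3}$$
Let $G_\lambda$ be a centered Gaussian element of $\mathcal H_K$ with covariance $\Sigma_\lambda$, and set
$$f^G_\lambda=f_\lambda+m^{-1/2}G_\lambda .$$

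**Definition 1.** Two real random variables $T,T'$ are *$(\varepsilon,\eta)$-close* if for every $t\in\mathbb R$,
$$\operatorname{Prob}\{T>t+\varepsilon\}\le\operatorname{Prob}\{T'>t\}+\eta,\qquad \operatorname{Prob}\{T'>t+\varepsilon\}\le\operatorname{Prob}\{T>t\}+\eta .$$

This holds in particular when $\operatorname{Prob}\{|T-T'|>\varepsilon\}\le\eta$. Along a chain of comparisons, both parameters add.

Theorem 2 below shows that, for $\lambda\le\kappa^2$ and every $0<\eta<1$,
$$\|f_{\mathbf z,\lambda}-f_\lambda\|_K\ \text{ and }\ \frac{\|G_\lambda\|_K}{\sqrt m}\ \text{ are }(\varepsilon,\eta)\text{-close},\qquad \varepsilon=\frac{C\kappa^2M}{m\lambda^{3/2}}\log^2\frac2\eta.\tag{2.4}$$
Let $Q(\delta)$ be the smallest number that can stand on the right of (2.2) for the given $K,\rho,m,\lambda$. Let $q(\delta)$ be the $(1-\delta)$-quantile of $\|G_\lambda\|_K/\sqrt m$. Then (2.4) yields
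$$q(\delta+\eta)-\varepsilon\le Q(\delta)\le q(\delta-\eta)+\varepsilon,\qquad 0<\eta<\min\{\delta,1-\delta\}.$$
At a fixed confidence level, $\varepsilon$ has the order of the *second* term of (2.2).

Throughout, $C$ denotes an absolute constant which may change from line to line. For a real random variable, $\|T\|_q=(E|T|^q)^{1/q}$.

## 3. Sample error

Write $\Phi_i=\Phi(x_i,y_i)$ and $\bar\Phi=\frac1m\sum_i\Phi_i$. In this section we compare $f_{\mathbf z,\lambda}-f_\lambda$ with $\bar\Phi$. This linear term is familiar [8,15]. We need a remainder bound that holds for all kernels.

Define $M_\lambda=M+\|f_\lambda\|_\infty$ and
$$\Omega_\lambda^2=\max\Big\{M_\lambda^2,\ \int(y-f_\lambda(x))^2\langle B^{-1}K_x,K_x\rangle_K\,d\rho\Big\}.$$
With the effective dimension $\mathcal N(\lambda)=\operatorname{tr}(B^{-1}L_K)$, the definition and (2.1) give
$$\Omega_\lambda\le M\Big(1+\frac\kappa{\sqrt\lambda}\Big),\qquad \Omega_\lambda^2\le M_\lambda^2\max\{1,\mathcal N(\lambda)\}.\tag{3.1}$$

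We use the moment form of the Bernstein inequality [13]. If $U_i$ are independent centered vectors in a Hilbert space with norm $|\cdot|$, and $|U_i|\le b$, then
$$\Big\|\,\Big|\sum_iU_i\Big|\,\Big\|_q\le C\Big(q\sum_iE|U_i|^2\Big)^{1/2}+Cqb,\qquad q\ge1.\tag{3.2}$$

**Proposition 1.** *Let $m\lambda\ge\kappa^2$ and $\Delta=f_{\mathbf z,\lambda}-f_\lambda-\bar\Phi$. For $0<\eta<1$, with confidence $1-\eta$,*
$$\|A^{1/2}\Delta\|_K\le\frac{C\kappa\Omega_\lambda}{m\sqrt\lambda}\log^2\frac2\eta .$$

**Proof.** Put $\|f\|_B^2=\langle Bf,f\rangle_K=\|f\|_\rho^2+\lambda\|f\|_K^2$. Then $\|f\|_\infty\le\kappa\lambda^{-1/2}\|f\|_B\le\sqrt m\|f\|_B$. Since $\Phi$ is the centered version of $(y-f_\lambda(x))B^{-1}K_x$,
$$E\|\Phi\|_B^2\le\Omega_\lambda^2,\qquad \|\Phi\|_B\le2\kappa\Omega_\lambda/\sqrt\lambda\le2\sqrt m\,\Omega_\lambda.\tag{3.3}$$
For $\mathcal J\subset\{1,\dots,m\}$ let $\Phi_{\mathcal J}=\sum_{j\in \mathcal J}\Phi_j$. By (3.2),
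$$\big\|\,\|\Phi_{\mathcal J}\|_B\big\|_q\le Cq\sqrt m\,\Omega_\lambda,\qquad \Big\|\Big(\sum_i\|\Phi_i\|_B^2\Big)^{1/2}\Big\|_q\le Cq\sqrt m\,\Omega_\lambda.\tag{3.4}$$
For the second bound, place $\Phi_i$ in the $i$th factor of the direct sum of $m$ copies of the space.

As in [17], we have $A(f_{\mathbf z,\lambda}-f_\lambda)=B\bar\Phi$. With $T_if=f(x_i)K_{x_i}-L_Kf$, it follows that
$$-A\Delta=(A-B)\bar\Phi=\frac1{m^2}\sum_{i\ne j}T_i\Phi_j+\frac1{m^2}S_{\bar x}^T\big(\Phi_i(x_i)\big)_{i=1}^m-\frac1mL_K\bar\Phi.\tag{3.5}$$

The first term is treated by decoupling [5]. Summing over all subsets $\mathcal J$,
$$\sum_{i\ne j}T_i\Phi_j=4\cdot2^{-m}\sum_{\mathcal J}\sum_{i\notin \mathcal J}T_i\Phi_{\mathcal J} .$$
For fixed $f$, the vectors $T_if$ are independent and centered, with $E\|T_if\|_K^2\le\kappa^2\|f\|_B^2$ and $\|T_if\|_K\le2\kappa\sqrt m\|f\|_B$. Apply (3.2) conditionally on the samples in $\mathcal J$, and then (3.4). The $K$-norm of the first term of (3.5) is thus at most $Cq^2\kappa\Omega_\lambda/m$ in $L^q$. The same holds for the third term, since $\|L_Kf\|_K\le\kappa\|f\|_B$. Applying $A^{-1/2}$ to these two terms costs a factor $\lambda^{-1/2}$.

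For the second term, use $\|A^{-1/2}S_{\bar x}^T\|\le\sqrt m$, the bound $|\Phi_i(x_i)|\le\kappa\lambda^{-1/2}\|\Phi_i\|_B$, and (3.4). Altogether,
$$\big\|\,\|A^{1/2}\Delta\|_K\big\|_q\le \frac{Cq^2\kappa\Omega_\lambda}{m\sqrt\lambda}.$$
The Markov inequality with $q=\max\{1,\log(1/\eta)\}$ finishes the proof. $\square$

## 4. Gaussian smoothing

In this section $G$ is a centered Gaussian vector in $\mathbb R^d$ with covariance $\Gamma$, and $|\cdot|$ is the Euclidean norm. Fix a positive integer $p$ and put $n=64p$.

The standard bound for weighted chi-square variables [9, Lemma 1] gives, for $q\ge1$,
$$\big\||G|^2-\operatorname{tr}\Gamma\big\|_q\le C\sqrt{q\operatorname{tr}\Gamma^2}+Cq\|\Gamma\|,\qquad \big\||a+G|^2\big\|_q\le C\big(|a|^2+\operatorname{tr}\Gamma+q\|\Gamma\|\big).\tag{4.1}$$
We also need a simple truncation. If $T\ge0$ and $\|T\|_{2p}\le c$, then $T'=T\mathbf 1_{\{T>ec\}}$ satisfies
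$$T\le ec+T',\qquad \|T'\|_2\le ec\,e^{-p}.\tag{4.2}$$

Fix $t\in\mathbb R$ and let $\phi(y)=1/(1+e^{-y})$. Define
$$F(\xi)=\sqrt{1+|\xi|^2},\qquad h(\xi)=\phi(F(\xi)-t)=:\psi(|\xi|^2),\qquad w(\xi)=\phi'(F(\xi)-t).$$
Let $\partial_u$ be the derivative along the vector $u$. Since $|\phi''|,|\phi'''|\le\phi'\le1$ and $F\ge1$, we have
$$w(\xi+v)\le e^{|v|}w(\xi),\qquad|\partial_uh|\le|u|w,\qquad|\psi^{(j)}(|\xi|^2)|\le \frac{w(\xi)}{F(\xi)^j}\quad(j=1,2,3).\tag{4.3}$$

Our goal is to bound Gaussian averages of third derivatives of $h$ by the average of $w$. We begin with covariances whose largest eigenvalue is multiple.

**Lemma 1.** *Suppose that the largest eigenvalue $\theta$ of $\Gamma$ is positive and has multiplicity at least $n$. Let $T=c+|a+G|^2$ with $c\ge0$ and $a\in\mathbb R^d$. Then $\|1/T\|_{8p}\le4/ET$.*

**Proof.** In an eigenbasis of $\Gamma$, with eigenvalues $\theta_j$, we have for $\tau>0$
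$$Ee^{-\tau T}=e^{-\tau c}\prod_j(1+2\tau\theta_j)^{-1/2}\exp\Big(-\frac{\tau a_j^2}{1+2\tau\theta_j}\Big).$$
The product $\prod_j(1+2\tau\theta_j)^{-1/4}$ is at most $(1+2\tau\theta)^{-n/4}$. Since $\log(1+y)\ge y/(1+y)$, it is also at most $\exp(-\tau\operatorname{tr}\Gamma/(2+4\tau\theta))$. Using each bound once,
$$Ee^{-\tau T}\le\Big\{(1+2\tau\theta)\exp\frac{2\tau ET}{n(1+2\tau\theta)}\Big\}^{-n/4}\le\Big(1+\frac{2\tau ET}n\Big)^{-n/4}.$$
Let $q=n/8=8p$. Multiplying by $\tau^{q-1}/(q-1)!$ and integrating, we get
$$ET^{-q}\le\Big(\frac n{2ET}\Big)^q\frac{(q-1)!}{(2q-1)!}\le\Big(\frac4{ET}\Big)^q.\qquad\square$$

The next lemma uses the integration by parts of Malliavin calculus [12]. Because $h$ is radial, one vector field serves for all directions $u$.

**Lemma 2.** *Let $\Gamma$ be as in Lemma 1, $a\in\mathbb R^d$ and $\xi=a+G$. Put*
$$R^2=1+|a|^2+\operatorname{tr}\Gamma,\qquad s^2=\langle\Gamma a,a\rangle+\operatorname{tr}\Gamma^2,\qquad\Theta=\max\{R,s\},$$
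$$\ell_u^2=\sum_{j=0}^2\theta^{-2j}\langle\Gamma^j\xi,u\rangle^2,\qquad\beta_u=n\Big(\frac{\ell_u^2}{\Theta^2}+\frac{|u|^2}{R^2}\Big).$$
*There is a function $\Xi\ge0$ of $a$ and $G$, with $\|\Xi\|_{2p}\le C$, such that for all $u\in\mathbb R^d$,*
$$|E\,\partial_u^jh(\xi)|\le C|u|\,E\big[w(\xi)(\Xi\beta_u)^{(j-1)/2}\big],\qquad j=2,3.$$

**Proof.** Consider the following functions of $\xi$:
$$V=\langle\Gamma\xi,\xi\rangle,\qquad N=\langle\xi,\xi-a\rangle-\operatorname{tr}\Gamma=\langle a,G\rangle+|G|^2-\operatorname{tr}\Gamma.$$
Note that $EV=s^2\ge n\theta^2$. Apply (4.1) and Lemma 1 to $G$ and to $\Gamma^{1/2}G$. This gives
$$\|V+\langle\Gamma G,G\rangle\|_{8p}\le Cs^2,\quad\|N\|_{8p}\le C\sqrt n\,s,\quad\|V^{-1}\|_{8p}\le\frac4{s^2},\quad\|F^{-2}\|_{8p}\le\frac4{R^2}.\tag{4.4}$$

We shall find a random variable $\omega\ge0$ such that, for $k=1,2$ and $i=1,2,3$,
$$\|\omega^2\|_{2p}\le\frac{Cn}{\Theta^2},\qquad\big|E[\psi^{(k+1)}\langle\xi,u\rangle^i]\big|\le C\,E\Big[\frac wF\,\omega^k\ell_u^i\Big].\tag{4.5}$$
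Here the derivatives of $\psi$ are evaluated at $|\xi|^2$. If $s\le R$, then $\omega=1/F$ will do, by (4.3) and (4.4).

Suppose $s>R$. Let $\mathcal Df=\langle\Gamma\xi,\nabla f\rangle$. Gaussian integration by parts gives $E\,\mathcal Df=E[Nf]$, and $\mathcal D|\xi|^2=2V$. Taking $f=\psi^{(k)}Y/(2V)$, we obtain
$$E[\psi^{(k+1)}Y]=E[\psi^{(k)}\,\mathcal IY],\qquad \mathcal IY:=(N-\mathcal D)\frac Y{2V}.\tag{4.6}$$
We use (4.6) only when $Y$ is a polynomial divided by $V^j$ with $j\le2$. To justify it, replace $V$ by $V+\epsilon$ in the denominators and let $\epsilon\to0$. All terms are dominated by a polynomial times $V^{-4}$, which is integrable by (4.4).

Now take $Y=\langle\xi,u\rangle^i$. We have $\mathcal D\langle\Gamma^j\xi,u\rangle=\langle\Gamma^{j+1}\xi,u\rangle$ and $0\le\mathcal D^jV\le(2\theta)^jV$. Hence
$$\Big|\mathcal D^j\frac Y{2V}\Big|\le \frac{C\theta^j\ell_u^i}V,\qquad j=0,1,2.$$
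Therefore
$$|\mathcal IY|\le C(|N|+\theta)\frac{\ell_u^i}V,\qquad|\mathcal D\mathcal IY|\le C\big(|\mathcal DN|+\theta|N|+\theta^2\big)\frac{\ell_u^i}V,$$
$$|\mathcal I^2Y|\le \frac CV\big((|N|+\theta)|\mathcal IY|+|\mathcal D\mathcal IY|\big).$$
Set $\omega^2=(N^2+\theta^2+|\mathcal DN|)/V^2$. Then $|\mathcal I^kY|\le C\omega^k\ell_u^i$ for $k=1,2$, and $k$ applications of (4.6) give the second part of (4.5). Since $\mathcal DN=V+\langle\Gamma\xi,G\rangle$, we have $|\mathcal DN|\le2V+\langle\Gamma G,G\rangle$. So (4.4) and the Hölder inequality give $\|\omega^2\|_{2p}\le Cn/s^2$. This proves (4.5).

Finally,
$$\partial_u^2h=4\psi''\langle\xi,u\rangle^2+2\psi'|u|^2,\qquad\partial_u^3h=8\psi'''\langle\xi,u\rangle^3+12\psi''\langle\xi,u\rangle|u|^2 .$$
From (4.5) and $\ell_u\le\sqrt3F|u|$ we get
$$|E\,\partial_u^jh(\xi)|\le C|u|\,E\big[w\,(\omega\ell_u+|u|/F)^{j-1}\big],\qquad j=2,3.$$
The lemma follows with $\Xi=\omega^2\Theta^2/n+R^2/F^2$. $\square$

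We now allow an arbitrary covariance. Its $n$ leading directions are handled one by one, and the others together by Lemma 2.

**Proposition 2.** *Let $G_0$ be a centered Gaussian vector in $\mathbb R^d$ with covariance $2\Gamma_0$. Let $\nu$ be a finite measure on pairs $(u,v)$ with $|u|,|v|\le2$, such that $\int u\otimes u\,d\nu\le\Gamma_0$. Then for every $a\in\mathbb R^d$,*
$$\int\big|E\,\partial_u^3h(a+v+G_0)\big|\,d\nu(u,v)\le Cp\big(Ew(a+G_0)+e^{-p}\big).$$

**Proof.** By adding coordinates we may assume $d\ge n$. Both sides are continuous in $\Gamma_0$, so by passing to $\Gamma_0+\epsilon I$ we may assume that $\Gamma_0$ is invertible.

Let $P$ be the projection onto the span of $n$ leading eigenvectors of $\Gamma_0$, and let $\theta$ be the $n$th largest eigenvalue. Then $\Gamma=\theta P+(I-P)\Gamma_0$ is as in Lemma 1. Write $G_0=G+G'+G''$ with independent centered Gaussian terms of covariances $\Gamma$, $P\Gamma_0$ and $2\Gamma_0-\Gamma-P\Gamma_0\ge0$. Put
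$$a_1=a+G'+G'',\qquad \xi=a_1+G,\qquad u'=Pu,\qquad u''=u-u',$$
$$\alpha_u=\langle\Gamma_0^{-1}G',u'\rangle^2+\langle\Gamma_0^{-1}u',u'\rangle .$$

Expand $\partial_u^3=(\partial_{u'}+\partial_{u''})^3$. Integration by parts in $G'$ removes $k\le2$ factors $\partial_{u'}$ and produces a weight, depending only on $G'$, of absolute value at most $\alpha_u^{k/2}$. In the terms with two or three such factors, remove two and bound the remaining first derivative by (4.3). In the other terms, remove $\partial_{u'}$ if it is present, and apply Lemma 2 conditionally on $G',G''$ with center $a_1+v$. We obtain
$$|E\,\partial_u^3h(\xi+v)|\le C\,E\big[w(\xi+v)(\alpha_u+\Xi^v\beta^v_{u''})\big].$$
The superscript $v$ marks the quantities of Lemma 2 for the center $a_1+v$. Those without it refer to the center $a_1$.

The shift by $v$ changes only constants. Indeed, $w(\xi+v)\le e^2w(\xi)$. Since $1\le R^v$ and $\sqrt\theta\le R^v$, we also have
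$$R\le R^v+2\le3R^v,\qquad s\le s^v+2\sqrt\theta\le3\Theta^v,\qquad\ell^v_{u''}\le\ell_{u''}+4|u''| .$$
Thus $\beta^v_{u''}\le C\beta_{u''}$.

Given $G',G''$, the variable $\beta_{u''}$ is a sum of squares of (not necessarily centered) Gaussian variables. So its conditional $L^2$ norm is at most $\sqrt3$ times its conditional mean. Split $\Xi^v$ by (4.2), conditionally, and use $w\le1$ and the Cauchy–Schwarz inequality for the second part. This yields
$$|E\,\partial_u^3h(\xi+v)|\le C\,E\big[(w(\xi)+e^{-p})(\alpha_u+\beta_{u''})\big].\tag{4.7}$$

The hypothesis on $\nu$ implies $\int u''\otimes u''\,d\nu\le\Gamma$. Hence
$$T:=\int(\alpha_u+\beta_{u''})\,d\nu\le\langle\Gamma_0^{-1}G',G'\rangle+n+n\Big(\frac{3\langle\Gamma\xi,\xi\rangle}{s^2}+1\Big).$$
The first term is chi-square with $n$ degrees of freedom. By (4.1) and the conditional form of (4.4), $\|T\|_{2p}\le Cp$. Integrate (4.7) with respect to $\nu$ and apply (4.2) to $T$. $\square$

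## 5. Probability estimates by Gaussian interpolation

Let $G$ be a centered Gaussian element of a real separable Hilbert space with covariance $\Sigma\ne0$, and let $a$ be a vector. Define
$$R_0^2=|a|^2+\operatorname{tr}\Sigma,\qquad s_0^2=\langle\Sigma a,a\rangle+\operatorname{tr}\Sigma^2,\qquad\sigma=s_0/R_0.\tag{5.1}$$
Note that $\sigma\le\|\Sigma\|^{1/2}\le R_0$.

**Lemma 3.** *For all $t\in\mathbb R$ and $\varepsilon>0$,*
$$\operatorname{Prob}\big\{\big||a+G|-t\big|\le\varepsilon\big\}\le C(\varepsilon/\sigma)^{2/5}.$$

**Proof.** The Carbery–Wright inequality [3] says that $\operatorname{Prob}\{|T|\le y\|T\|_2\}\le C\sqrt y$ for every nonzero polynomial $T$ of degree at most two in Gaussian variables. The constant does not depend on the number of variables. By approximation it applies to $T=|a+G|^2-t^2$, whose variance is at least $s_0^2$.

We may assume $k:=(\sigma/\varepsilon)^{1/5}\ge1$. The event $|a+G|>kR_0$ has probability at most $k^{-2}$. Outside it, $||a+G|-t|\le\varepsilon$ implies $|T|\le3k\varepsilon R_0=3k^{-4}s_0$. This last event has probability at most $Ck^{-2}$. $\square$

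**Theorem 1.** *Let $U_1,\dots,U_m$ be independent centered random vectors in a real separable Hilbert space, with $|U_i|\le b$. Let $W=\sum_iU_i$, and let $G$ be centered Gaussian with the same covariance $\Sigma$ as $W$. For every vector $a$ and every $0<\eta<1$,*
$$|a+W|\ \text{ and }\ |a+G|\ \text{ are }\ \big(Cb\log^2(2/\eta),\ \eta\big)\text{-close}.$$

The interpolation below, and the use of a test function whose derivatives are stable under bounded shifts, follow the method of [4]. Independence of the dimension and the covariance comes from Proposition 2.

**Proof.** We may assume $b=1$ and $\Sigma\ne0$. Norms of finite dimensional projections increase to the full norm, so we may work in $\mathbb R^d$. It is enough to prove, for each positive integer $p$, that
$$|a+W|\ \text{ and }\ |a+G|\ \text{ are }(Cp^2,\,Cp^2e^{-p})\text{-close}.\tag{5.2}$$
Take $G$ independent of the $U_i$. For $0\le\tau\le1$ put $c=\sqrt{1-\tau}$ and $\xi_\tau=a+cW+\sqrt\tau\,G$. Let $\tau_0=e^{-9p}$.

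*Step 1: comparison of $|\xi_{\tau_0}|$ with $|\xi_1|$.* Let $\Psi(\tau,t)=Eh(\xi_\tau)$, where $t$ is the threshold in the definition of $h$. Then $-\partial_t\Psi=Ew(\xi_\tau)$. Let $U_i',U_i''$ be independent copies of $U_i$, and put $\xi^i=\xi_\tau-cU_i$. For $0<\tau<1$, differentiation and Gaussian integration by parts give
$$2\partial_\tau\Psi=\sum_iE\Big[\partial^2_{U_i''}h(\xi^i+cU_i')-c^{-1}\partial_{U_i'}h(\xi^i+cU_i')\Big].$$
Expand around $\xi^i$. The first order term has mean zero, and the second order terms cancel in expectation. Hence
$$2\partial_\tau\Psi=c\sum_i\int_0^1E\Big[\big(\partial^2_{U_i''}\partial_{U_i'}h-(1-y)\partial^3_{U_i'}h\big)\big(\xi_\tau+c(yU_i'-U_i)\big)\Big]dy.$$
The mixed derivative reduces to pure ones by the identity $6\partial_{u''}^2\partial_{u'}=\partial^3_{u'+u''}+\partial^3_{u'-u''}-2\partial^3_{u'}$.

Condition on $U_1,\dots,U_m$. Let $\nu$ be the sum, over $i$ and the three choices $u\in\{U_i',\,U_i'+U_i'',\,U_i'-U_i''\}$, of the laws of $(u,\,c(yU_i'-U_i))$, with $y$ independent and uniform on $[0,1]$. Then $\int u\otimes u\,d\nu=5\Sigma$. Apply Proposition 2 with center $a+cW$, with $G_0=\sqrt\tau\,G$, and with the measure $\tau\nu/10$. After removing the conditioning we have, with an absolute constant $C_1$,
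$$|\partial_\tau\Psi|\le\frac{C_1p}\tau\big(-\partial_t\Psi+e^{-p}\big).$$
Thus the derivative in $\tau$ of $\Psi(\tau,\,t+C_1p\log(\tau/\tau_0))$ is at most $C_1pe^{-p}/\tau$. That of $\Psi(\tau,\,t-C_1p\log(\tau/\tau_0))$ is at least $-C_1pe^{-p}/\tau$. Integrating over $[\tau_0,1]$ and writing $D=9C_1p^2$, we find
$$\Psi(1,t+D)-De^{-p}\le\Psi(\tau_0,t)\le\Psi(1,t-D)+De^{-p}.$$
Now $\Psi(\tau,t)=\operatorname{Prob}\{F(\xi_\tau)+\zeta>t\}$, where $\zeta$ is an independent variable with distribution function $\phi$. Also $\operatorname{Prob}\{|\zeta|>p\}\le2e^{-p}$ and $0\le F(\xi)-|\xi|\le1$. So $|\xi_{\tau_0}|$ and $|\xi_1|$ are $(Cp^2,Cp^2e^{-p})$-close.

*Step 2: proof of (5.2) when $\sigma\le e^{3p}$.* By Step 1 it suffices to show that
$$\operatorname{Prob}\big\{\big||\xi_{\tau_0}|-|\xi_0|\big|>2\big\}\le Ce^{-p}.\tag{5.3}$$
If $R_0\le e^{4p}$, this follows from $E|\xi_{\tau_0}-\xi_0|^2\le2\tau_0\operatorname{tr}\Sigma\le2e^{-p}$.

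Let $R_0>e^{4p}$. Since $|U_i|\le1$, the variance of $|W|^2$ is at most $\operatorname{tr}\Sigma+2\operatorname{tr}\Sigma^2$. Moreover,
$$|\xi_0|^2-R_0^2=2\langle a,W\rangle+|W|^2-\operatorname{tr}\Sigma,$$
$$|\xi_\tau|^2-|\xi_0|^2=2(c-1)\langle a,W\rangle+2\sqrt\tau\langle a+cW,G\rangle+\tau(|G|^2-|W|^2).$$
As $s_0\le e^{3p}R_0$, these two variables have $L^2$ norms at most $Ce^{3p}R_0$ and $C\sqrt\tau\,e^{3p}R_0$, respectively. By the Chebyshev inequality, outside an event of probability $Ce^{-2p}$ we have $|\xi_0|\ge R_0/2$ and $||\xi_{\tau_0}|^2-|\xi_0|^2|\le R_0$. This gives (5.3).

*Step 3: proof of (5.2) when $\sigma>e^{3p}$.* Let $q$ be the least integer with $\sigma\le e^{3q}$. Then $q>p$ and $\sigma>e^{3q-3}$. By Step 2 with $q$ in place of $p$, the two norms are $(Cq^2,Cq^2e^{-q})$-close. By Lemma 3, moving the threshold by $Cq^2$ changes the Gaussian tail probability by at most $C(q^2e^{-3q})^{2/5}\le Cq^2e^{-q}$. So the norms are $(0,Cq^2e^{-q})$-close. Since $q^2e^{-q}\le Cp^2e^{-p}$, (5.2) follows. $\square$

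Theorem 1 applies at once to function reconstruction in the setting of [16, Sections 2 and 3]. There $\mathcal H$ is a Hilbert space of functions with $f(x)=\langle f,E_x\rangle_{\mathcal H}$ and $\|E_x\|_{\mathcal H}\le\|J\|$. The data are $y_x=f^*(x)+\eta_x$ for $x\in\bar x$, with $f^*\in\mathcal H$ and independent centered noise $\eta_x$. The reconstruction is $\tilde f=(S_{\bar x}^TS_{\bar x}+\gamma I)^{-1}S_{\bar x}^Ty$, and $\lambda_{\bar x}=\inf_f\|S_{\bar x}f\|_{\ell^2}/\|f\|_{\mathcal H}$. The next statement is a two-sided counterpart of [16, Theorem 5].

**Corollary 1.** *Let $\bar x$ be finite, $|\eta_x|\le M$ and $\lambda_{\bar x}^2+\gamma>0$. Let $\tilde f^G$ be the reconstruction obtained with independent centered Gaussian noise of the same variances. For $0<\eta<1$, the errors $\|\tilde f-f^*\|_{\mathcal H}$ and $\|\tilde f^G-f^*\|_{\mathcal H}$ are $(\varepsilon,\eta)$-close with*
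$$\varepsilon=\frac{CM\|J\|}{\lambda_{\bar x}^2+\gamma}\log^2\frac2\eta .$$

**Proof.** Take $U_x=\eta_x(S_{\bar x}^TS_{\bar x}+\gamma I)^{-1}E_x$ and $a=E\tilde f-f^*$ in Theorem 1. $\square$

## 6. Learning theory

We return to the setting of Section 2 and prove the main result.

**Theorem 2.** *Let $K$ be any Mercer kernel and let the Assumption hold. Let $m\ge1$, $\lambda>0$ and $0<\eta<1$.*

(a) *For every $g\in\mathcal H_K$, the variables $\|f_{\mathbf z,\lambda}-g\|_K$ and $\|f^G_\lambda-g\|_K$ are $(\varepsilon,\eta)$-close with*
$$\varepsilon=\frac{C\kappa M}{m\lambda}\Big(1+\frac\kappa{\sqrt\lambda}\Big)\log^2\frac2\eta.\tag{6.1}$$

(b) *If $m\lambda\ge\kappa^2$, the same holds with*
$$\varepsilon=\frac{C\kappa\Omega_\lambda}{m\lambda}\log^2\frac2\eta.\tag{6.2}$$

(c) *If $m\lambda\ge C\kappa^2\log(2m/\eta)$, then for every $g\in L^2_{\rho_X}$ the variables $\|f_{\mathbf z,\lambda}-g\|_\rho$ and $\|f^G_\lambda-g\|_\rho$ are $(\sqrt\lambda\,\varepsilon,\eta)$-close, with $\varepsilon$ given by (6.2).*

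**Proof.** We start with (b). Apply Theorem 1 in $\mathcal H_K$ to $U_i=\Phi_i/m$ and $a=f_\lambda-g$. By (3.3) we can take $b=2\kappa\Omega_\lambda/(m\lambda)$. So $\|f_\lambda+\bar\Phi-g\|_K$ and $\|f^G_\lambda-g\|_K$ are $(\varepsilon/2,\eta/2)$-close. By Proposition 1, with confidence $1-\eta/2$ we have $\|\Delta\|_K\le\lambda^{-1/2}\|A^{1/2}\Delta\|_K\le\varepsilon/2$. This proves (b).

When $m\lambda\ge\kappa^2$, part (a) follows from (b) and (3.1). Suppose $m\lambda<\kappa^2$. By (2.1), $\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le2M/\sqrt\lambda$. By (2.3) and (4.1), with confidence $1-\eta$,
$$\|f^G_\lambda-f_\lambda\|_K\le\frac{C\kappa M}{\sqrt m\,\lambda}\sqrt{\log(2/\eta)}.\tag{6.3}$$
Each of these two bounds is at most half of (6.1), so (a) holds in this case too.

For (c) we use [14, Lemma 3.6]: if $C\kappa^2m^{-1}\log(2m/\delta)\le\lambda\le\|L_K\|$, then $B\le2A$ with confidence $1-\delta$. For $\lambda>\|L_K\|$ the inequality $B\le2A$ is automatic. Take $\delta=\eta/3$. On this event $\|\Delta\|_\rho\le\sqrt2\|A^{1/2}\Delta\|_K$. Now repeat the proof of (b) in $L^2_{\rho_X}$, with $\eta/3$ in place of $\eta/2$ and with $b=2\kappa\Omega_\lambda/(m\sqrt\lambda)$. $\square$

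**Remark.** For $\lambda\le\kappa^2$ and $g=f_\lambda$, part (a) is (2.4). It contains (2.2) up to the values of the constants. If $\log(4/\delta)\le\sqrt{m\lambda}/\kappa$, combine it with (6.3). Otherwise (2.2) already follows from (2.1).

Taking the worst case over $\rho$, we get the best leading constant in (2.2). Let $t_\delta$ be the number that the absolute value of a standard normal variable exceeds with probability $\delta$.

**Corollary 2.** *Let $0<\delta\le0.215$ and let $\varepsilon$ be given by (6.1). With confidence $1-\delta-\eta$,*
$$\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le t_\delta\sqrt{\frac{\operatorname{tr}\Sigma_\lambda}m}+\varepsilon\le t_\delta\frac{\kappa M}{\sqrt m\,\lambda}+\varepsilon .$$
*No factor smaller than $t_\delta$ is valid for all $K,\rho,m,\lambda,\eta$.*

**Proof.** Székely and Bakirov [18] proved that $\operatorname{Prob}\{|G|^2>t_\delta^2E|G|^2\}\le\delta$ for every centered Gaussian vector $G$ and $\delta\le0.215$. This extends to Hilbert spaces by projection. Combine it with Theorem 2(a) and (2.3).

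For the last claim, let $X$ be one point and $y=\pm M$ with equal probabilities. Then $f_\lambda=0$ and $\|f_{\mathbf z,\lambda}\|_K=\kappa|\frac1m\sum_iy_i|/(\kappa^2+\lambda)$. Take $\lambda$ large and $\eta$ small, let $m\to\infty$, and use the central limit theorem. $\square$

For $\delta=0.05$ the factor $t_\delta$ is about $1.96$. The corresponding factor in (2.2) is about $158$.

**Remark.** Corollary 5 of [16] treats $f_\rho$ in the range of $L_K$. With $\lambda$ of order $m^{-1/3}$ it gives $\|f_{\mathbf z,\lambda}-f_\rho\|_K=O(m^{-1/6})$. For the same $\lambda$ and fixed $\eta$, Theorem 2 with $g=f_\rho$ locates the distribution of this error within $O(m^{-1/2})$. It locates that of $\|f_{\mathbf z,\lambda}-f_\rho\|_\rho$ within $O(m^{-2/3})$.

Under the usual capacity conditions the shift is smaller than the fluctuations of the error, and it can be removed. In the next statement $\lambda$ is the choice that gives the optimal rates [1,2], and no undersmoothing is needed.

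**Corollary 3.** *Suppose that the eigenvalues of $L_K$ satisfy $\lambda_j\asymp j^{-1/\vartheta}$ with $0<\vartheta<1$, that $f_\rho\in L_K^r(L^2_{\rho_X})\subset\mathcal H_K$ with $\frac12<r\le1$, and that the conditional variance of $y$ is at least $\sigma_*^2>0$. Take $\lambda=m^{-1/(2r+\vartheta)}$. For each of the norms $\|\cdot\|_K$ and $\|\cdot\|_\rho$,*
$$\sup_t\big|\operatorname{Prob}\{\|f_{\mathbf z,\lambda}-f_\rho\|\le t\}-\operatorname{Prob}\{\|f^G_\lambda-f_\rho\|\le t\}\big|\to0\qquad(m\to\infty).$$

**Proof.** Here constants may depend on $K$ and $\rho$. Work with either $\sqrt\lambda\|\cdot\|_K$ or $\|\cdot\|_\rho$. Both are at most $\|\cdot\|_B$. Consider the quantities (5.1) for $a=f_\lambda-f_\rho$ and $G=G_\lambda/\sqrt m$.

Put $k=\lambda^{-\vartheta}=m\lambda^{2r}$. Since $\|f_\lambda\|_K\le\|f_\rho\|_K$ and $\mathcal N(\lambda)=O(k)$, (3.1) gives $\Omega_\lambda^2=O(k)$. By [16, Theorem 4], $\|f_\lambda-f_\rho\|_B=O(\lambda^r)$. With (3.3) we get $R_0^2=O(k/m)$.

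Conditioning on $x$ shows that $\Sigma_\lambda\ge\sigma_*^2L_KB^{-2}$, and $\lambda_j\asymp\lambda$ for $k\le j\le2k$. So in either norm the covariance of $G_\lambda$ has at least $k-1$ eigenvalues bounded below by a positive constant. Hence, for large $m$, $s_0^2\ge c\,k/m^2$ and $\sigma\ge c'/\sqrt m$ with $c,c'>0$.

For fixed $\eta$, the shift given by Theorem 2(b) or (c) in these norms is
$$O\Big(\frac{\sqrt k}{m\sqrt\lambda}\Big)=O\Big(\frac{\lambda^{r-1/2}}{\sqrt m}\Big)=o(\sigma).$$
By Lemma 3, the upper limit of the supremum is at most $\eta$, and $\eta$ is arbitrary. $\square$

We now relate these results to earlier work. In [17] the right side of (2.2) was reduced to $6\kappa M\log(2/\delta)/(\sqrt m\,\lambda)$. Under eigenvalue conditions, the optimal orders of the error in $L^2_{\rho_X}$, in $\mathcal H_K$ and in intermediate norms were found in [1,2,7]. These are upper bounds up to constant factors, matched by lower bounds for a worst case distribution. Theorem 2 does not change those orders. It gives two-sided estimates for each distribution with leading constant one. Sharp equivalents for the size of the $L^2$ error are proved in [10] under concentration assumptions on the eigenfunctions.

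On the distribution of $f_{\mathbf z,\lambda}$, Hable [8] proved asymptotic normality when $\lambda$ stays away from zero, and Tuo and Zou [19] studied linear functionals. The closest work is that of Singh and Vijaykumar [15]. They use the same linear term and Gaussian element, let $\lambda\to0$, and construct bootstrap confidence sets, a topic not treated here. Their method couples the whole vector $\bar\Phi$ with a Gaussian one, and its accuracy depends on the decay of the eigenvalues. The example in Section 7 shows that no coupling of the vectors can give (2.4).

Theorem 1 has the form of an inequality of Zaitsev [20], which covers all Borel sets in $\mathbb R^d$ but has constants growing with $d$. For balls and ellipsoids there is a large literature on the difference of the distribution functions, that is, on the case $\varepsilon=0$. The classical estimate [21] involves the six largest eigenvalues of the covariance. The recent estimates [6,11,22] also depend on its spectrum or rank. Theorem 1 shows that a shift of size $Cb\log^2(2/\eta)$ removes all such dependence.

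## 7. Lower bounds

We first show that the shift in (2.4) has the right order. By scaling it is enough to take $\kappa=M=1$.

**Proposition 3.** *Let $0<\lambda\le1$, and let $k$ be an integer with $1\le k\le m\lambda$. Put*
$$\eta=e^{-10k},\qquad\varepsilon=\frac k{20\,m\lambda^{3/2}}=\frac{\log(1/\eta)}{200\,m\lambda^{3/2}}.$$
*There are $K$ and $\rho$ with $\kappa=M=1$ for which $\|f_{\mathbf z,\lambda}-f_\lambda\|_K$ and $\|f^G_\lambda-f_\lambda\|_K$ are not $(\varepsilon,\eta)$-close. The corresponding $L^2_{\rho_X}$ norms are not $(\sqrt\lambda\,\varepsilon,\eta)$-close.*

**Proof.** Let $X=\{0,1\}$ and $K(x,x')=\varphi(x)\varphi(x')$, where $\varphi(0)=\sqrt\lambda$ and $\varphi(1)=1$. Then $\|\varphi\|_K=1$. Let $y=1-x$ and $\rho_X\{1\}=\pi_0:=10^{-4}k/m$. If $\hat\pi$ is the proportion of samples with $x_i=1$, direct computation gives
$$f_{\mathbf z,\lambda}=c(\hat\pi)\varphi,\qquad f_\lambda=c(\pi_0)\varphi,\qquad\Phi=c'(\pi_0)(x-\pi_0)\varphi,$$
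where
$$c(\pi)=\frac{\sqrt\lambda\,(1-\pi)}{2\lambda+(1-\lambda)\pi},\qquad -c'(\pi)=\frac{\sqrt\lambda\,(1+\lambda)}{(2\lambda+(1-\lambda)\pi)^2}.$$
For $0\le\pi\le\lambda$ we have $\frac19\lambda^{-3/2}\le-c'(\pi)\le\frac12\lambda^{-3/2}$.

The event $\hat\pi=k/m$ has probability
$$\binom mk\pi_0^k(1-\pi_0)^{m-k}\ge\Big(\frac{m\pi_0}k\Big)^ke^{-2m\pi_0}\ge e^{-9.3k}.$$
On this event, $\|f_{\mathbf z,\lambda}-f_\lambda\|_K\ge(1-10^{-4})k/(9m\lambda^{3/2})>2\varepsilon$.

On the other hand, $f^G_\lambda-f_\lambda$ is $\varphi$ times a centered normal variable of variance at most $10^{-4}k/(4m^2\lambda^3)$. Its norm exceeds $\varepsilon$ with probability at most $2e^{-50k}$. Since $e^{-9.3k}>2e^{-50k}+e^{-10k}$, Definition 1 fails at $t=\varepsilon$.

The last claim follows because all these functions are multiples of $\varphi$ and $\|\varphi\|_\rho\ge\sqrt\lambda$. $\square$

With $k=1$, we see that the factor $\kappa^2M/(m\lambda^{3/2})$ in (2.4) is optimal throughout the range $\kappa^2/m\le\lambda\le\kappa^2$. Larger $k$ show that the power of $\log(2/\eta)$ cannot be less than one. We do not know whether the power two can be lowered to one.

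Finally, one example explains the form of Theorem 2. Let $X=\{1,\dots,d\}$ with the uniform measure, let $K(i,j)=\delta_{ij}$, and let $y$ be a symmetric random sign independent of $x$. Then $f_\lambda=0$, and $G_\lambda$ has independent coordinates of variance $d^{-1}(\lambda+1/d)^{-2}$. Fix $m$ and $\lambda$, and let $d\to\infty$.

The function $f_{\mathbf z,\lambda}$ has at most $m$ nonzero coordinates. The distance from $f^G_\lambda$ to the set of all such functions tends in probability to $1/(\sqrt m\,\lambda)$. So under any coupling the two functions stay apart by the order of the leading term of (2.2), although their norms are close by (2.4).

Moreover, $\|f_{\mathbf z,\lambda}\|_K=\sqrt m/(1+m\lambda)$ with probability tending to one, while $\|f^G_\lambda\|_K\to1/(\sqrt m\,\lambda)$ in probability. The uniform distance between the two distribution functions therefore tends to one. An estimate valid for all kernels must allow a shift of the threshold, as Definition 1 does.
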